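\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\margin}{margin}
\DeclareMathOperator{\slab}{slab}

\title{The Critical Bandwidth for Minimum Density Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum density hyperplanes and maximum margin hyperplanes are two ways of dividing unlabelled data along a sparsely populated region. Pavlidis, Hofmeyr and Tasoulis (2016) proved that, on a fixed sample, the first converges to the second as the kernel bandwidth $h$ tends to zero. We determine how small $h$ must be as the sample size $n$ grows. In every fixed dimension, and under conditions which allow Gaussian mixtures, the two hyperplanes induce the same partition with probability tending to one if and only if $h=o(\sqrt{\log n}/n)$. Below this threshold their distance is of order $nh^2/\log n$, and we find its limit law. At the threshold the probability of agreement converges to an explicit number strictly between zero and one. Above it the probability converges to zero. The proofs rest on a Poisson limit theorem for the widest empty slabs in the sample.
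\end{abstract}

\section{Introduction}

This paper addresses the following question: {\em Given $n$ independent observations, for which bandwidths does the hyperplane of least estimated density divide them in the same way as the hyperplane of largest margin?}

Both hyperplanes are motivated by the idea that cluster boundaries should run through regions of low probability density. Maximum margin clustering \citep{Xu2004} looks for the widest slab that contains no observation. \citet{BenDavid2009} measure the quality of a hyperplane by the integral of the density along it, and study when margin based rules estimate the population minimiser consistently. \citet{Pavlidis2016} replace the density by a Gaussian kernel estimator with bandwidth $h$, and call the resulting minimiser the {\em minimum density hyperplane} (MDH).

The main theorem of \citet[Theorem~5]{Pavlidis2016}, which builds on an argument of \citet{Tong2000}, is that the MDH of a fixed sample converges to the {\em maximum margin hyperplane} (MMH) as $h\to0$. Their Lemma~4 shows that the two partitions coincide once $h$ is below some $h'>0$. Neither the rate of convergence nor the size of $h'$ is given. Similar limits were later obtained for spectral clustering by \citet{HPE2019} and \citet{Hofmeyr2019}. The latter paper also lets the sample grow, and gives sufficient rates for the scale parameter when the data are truncated to a level set whose components are a positive distance apart. \citet{Hofmeyr2021} analyses a stochastic gradient method with decreasing bandwidth, whose target is the population objective. We know of no earlier work that identifies the bandwidths at which the MDH and the MMH agree when the clusters overlap, so that the maximum margin shrinks with $n$.

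We show that the transition occurs at $h\asymp\sqrt{\log n}/n$, and we compute the limiting probability of agreement below, at and above this scale. In particular $h'$ is of exactly this order. The scale has a simple interpretation. At distance $s$ beyond the edge of an empty slab of half-width $m$, the kernel has decayed by a further factor of about $e^{-ms/h^2}$. The estimator therefore resolves margins to within $h^2/m$, which can be much less than $h$. The largest margins are of order $\log n/n$ and differ from one another by amounts of order $1/n$. Equating $h^2/m$ with $1/n$ gives the threshold.

The proof requires the joint limit law of the widest empty slabs and of the observations next to them. In one dimension the widths are the maximal spacings studied by \citet{Deheuvels1984} and \citet{Barbe1992}. \citet{Janson1987} treats empty convex sets of a fixed shape in higher dimensions. By duality, empty slabs resemble the large cells of a random hyperplane tessellation, for which Poisson limits were proved by \citet{Chenavier2016} and \citet{Otto2021}. Like Otto we compare the process with its Palm version, following the coupling approach to Poisson approximation \citep{Barbour1992}. Our setting is not stationary, and we prove the limit theorem that we need directly.

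Section~\ref{sec:form} sets out the problem and the assumptions. Section~\ref{sec:main} presents the main theorem and its consequences, and Section~\ref{sec:concl} concludes. The Poisson limit is established in Appendix~\ref{app:poisson}, and the main theorem is proved in Appendix~\ref{app:main}.

\section{Problem Formulation}\label{sec:form}

Fix $d\geq1$, and let $\X=\{\bx_1,\dots,\bx_n\}$ be an i.i.d.\ sample from a density $p$ on $\R^d$. For a unit vector $\bv$ and $b\in\R$ let $H=H(\bv,b)=\{\bx:\bv\cdot\bx=b\}$, and define
\[
I(H)=\int_Hp,\qquad
S(H)=\sum_{i=1}^n\exp\Big\{-\frac{(\bv\cdot\bx_i-b)^2}{2h^2}\Big\},\qquad
\margin H=\min_i|\bv\cdot\bx_i-b|.
\]
The integral along $H$ of the isotropic Gaussian kernel estimator is $S(H)/(nh\sqrt{2\pi})$. Given a compact set $F_n$ of feasible hyperplanes, which may depend on the data, an MDH $H^\star_h$ minimises $S$ over $F_n$, and an MMH $H^m$ maximises the margin over $F_n$. Ties may be broken in any measurable way, and an observation lying on a hyperplane may be assigned to either side. As in \citet{Pavlidis2016}, the distance between hyperplanes is
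\[
D\big(H(\bv,b),H(\bv',b')\big)=\min\big\{\|(\bv,b)-(\bv',b')\|,\ \|(\bv,b)+(\bv',b')\|\big\}.
\]
An event holds {\em with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\begin{assumption}\label{as:p}
The density $p$ is continuous, and $p(\bx)\leq Ae^{-\|\bx\|^2/A}$ for some $A>0$.
\end{assumption}

By dominated convergence, $I$ is then bounded and continuous.

\begin{assumption}\label{as:F}
There is a fixed compact set $F$ of hyperplanes, equal to the closure of its interior, with the following properties.
\begin{enumerate}
\item[(a)] The function $I$ has a unique minimiser $H_0$ on $F$, and $I_0=I(H_0)>0$.
\item[(b)] The boundary $\partial F$ can be covered by $O(\delta^{1-d})$ balls of radius $\delta$, as $\delta\to0$.
\item[(c)] W.h.p.\ $F\setminus\partial_n\subset F_n\subset F\cup\partial_n$, where $\partial_n=\{H:D(H,\partial F)\leq n^{-1/3}\}$.
\end{enumerate}
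\end{assumption}

The minimiser $H_0$ may lie on $\partial F$, and no smoothness or curvature of $I$ is required. Both assumptions are in force throughout.

\subsection{Clustering}\label{ssec:cl}

For clustering, \citet{Pavlidis2016} take $F_n=\{H(\bv,b):|b-\mu_\bv|\leq\alpha\sigma_\bv\}$, where $\alpha>0$, and $\mu_\bv$ and $\sigma_\bv$ are the sample mean and standard deviation of the projections on $\bv$. Let $F$ be the same set formed with the population moments. Its boundary is a Lipschitz image of the unit sphere, which gives (b). The sample mean and covariance have errors $O_P(n^{-1/2})$, which gives (c). Thus only (a) is a restriction. A finite mixture of nondegenerate Gaussians satisfies Assumption~\ref{as:p} and has $I>0$, so in that case we assume only that $H_0$ is unique.

\subsection{Cells and Peaks}

We choose coordinates $\bx=(\by,z)\in\R^{d-1}\times\R$ in which $H_0=\{z=0\}$, and write $\ty=(1,\by)$. For $\theta=(\beta_0,\beta)\in\R\times\R^{d-1}$ put
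\[
H_\theta=\{z=\theta\cdot\ty\},\qquad \rho(\theta)=\sqrt{1+\|\beta\|^2},\qquad r_\theta(\bx)=\frac{z-\theta\cdot\ty}{\rho(\theta)}.
\]
Then $r_\theta$ is the signed distance to $H_\theta$, and $\rho\geq1$ is $1$-Lipschitz. The ratio $D(H_\theta,H_{\theta'})/\|\theta-\theta'\|$ tends to one as $\theta,\theta'\to0$. We identify $\theta$ with $H_\theta$. If $\varepsilon$ is the sign of $r_\theta(\bx)$ and $\xi=\varepsilon\ty$, then
\begin{equation}\label{eq:move}
\varepsilon\,r_{\theta+\ba}(\bx)=\frac{\rho(\theta)|r_\theta(\bx)|-\ba\cdot\xi}{\rho(\theta+\ba)}\qquad\text{for all }\ba\in\R^d.
\end{equation}

A {\em cell} is a nonempty set of parameters $\theta$ obtained by prescribing a nonzero sign for each $r_\theta(\bx_i)$. It is an open convex polyhedron. The closure of a bounded cell contains every hyperplane that induces its partition of $\X$. Indeed, the pairs $(\bv,b)\in\R^{d+1}$ that weakly reproduce its signs form a convex cone, and a nonzero element of this cone with $v_d\leq0$ would yield a ray in the cell.

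The {\em support points} of a hyperplane are the observations nearest to it. We call $\theta$ a {\em peak} if it has positive margin and exactly $d+1$ support points, and if their vectors $\xi$, denoted by $\zeta=(\zeta_0,\dots,\zeta_d)$, contain the origin in the interior of their convex hull. In that case
\[
\chi=\min_{\|\be\|=1}\max_j\,\be\cdot\zeta_j>0.
\]

\section{Connection to Maximum Margin Hyperplanes}\label{sec:main}

The main result is Theorem~\ref{thm:main}, which gives the limiting probability that the MDH and the MMH induce the same partition. We begin with two elementary lemmas. The first is a quantitative form of Lemma~3 of \citet{Pavlidis2016}.

\begin{lemma}\label{lem:loss}
Let $H$ have margin $m>0$, and put $N_h(H)=e^{m^2/2h^2}S(H)$. Then $N_h(H)$ is nondecreasing in $h$, and $S(H')\leq S(H)$ implies
\[
\margin H'\geq m-\frac{2h^2}{m}\log N_h(H).
\]
\end{lemma}

\begin{proof}
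Each term of $N_h(H)$ is nondecreasing in $h$, and one of them equals one. Let $m'=\margin H'$. We may suppose $m'\leq m$. Since $e^{-m'^2/2h^2}\leq S(H')\leq S(H)$, we obtain $m(m-m')\leq m^2-m'^2\leq2h^2\log N_h(H)$.
\end{proof}

The trivial bound $N_h\leq n$ suffices for a fixed sample. For a growing sample it would give agreement only when $h=o(1/n)$, so we shall need the limit law of $N_h$. The second lemma converts a small loss of margin into a small displacement.

\begin{lemma}\label{lem:peak}
A peak is the unique maximiser of $V(\theta)=\rho(\theta)\margin H_\theta$ over its cell, and almost surely every bounded cell contains a peak. If $\theta$ is a peak with margin $m\leq\chi/4$, and $\theta+\ba$ lies in the closure of its cell with $\rho(\theta+\ba)\leq2$, then
\[
\margin H_{\theta+\ba}\leq m-\chi\|\ba\|/4.
\]
\end{lemma}

\begin{proof}
Apply Equation~\eqref{eq:move} to a support point with $\ba\cdot\zeta_j\geq\chi\|\ba\|$. This gives $V(\theta+\ba)\leq V(\theta)-\chi\|\ba\|$ on the closed cell, which proves uniqueness. Dividing by $\rho(\theta+\ba)$ bounds the margin by $m(1+\|\ba\|)-\chi\|\ba\|/2$, which proves the inequality.

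On a bounded cell $V$ is positive, and it vanishes on the boundary, so it has a maximiser. The vectors $\xi$ of the support points of this maximiser contain the origin in their convex hull, since otherwise a small move in a separating direction would increase $V$. Almost surely any $d$ of the $\ty_i$ are linearly independent, and no $d+2$ of the equations $z_i=\theta\cdot\ty_i\pm V$ have a common solution $(\theta,V)\in\R^{d+1}$. Hence there are exactly $d+1$ support points, all with positive weight in the convex combination, and the maximiser is a peak.
\end{proof}

We next describe the limiting objects. Let $\xi=\varepsilon(1,\mathbf{Y})$, where $\varepsilon$ is a uniform random sign and $\mathbf{Y}$ is independent of it with density $p(\by,0)/I_0$. (When $d=1$, $\xi=\varepsilon$.) For $d+1$ vectors in $\R^d$, let $J$ be $d!$ times the volume of their convex hull if this hull has the origin in its interior, and zero otherwise. Write $\bar J>0$ for the mean of $J$ at $d+1$ independent copies of $\xi$. Let $\zeta=(\zeta_0,\dots,\zeta_d)$ have density $J/\bar J$ with respect to the law of these copies. Independently, let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process on $(0,\infty)$, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. For $\bu\in\R^d$ and $0<\gamma<\infty$ define
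\[
\Phi_0(\bu)=\sum_{j=0}^de^{\bu\cdot\zeta_j},\qquad
\Phi_\gamma(\bu)=\Phi_0(\bu)+\sum_{i=1}^\infty e^{\bu\cdot\xi_i-\Gamma_i/\gamma}.
\]
The series converges locally uniformly almost surely, because $\xi$ has Gaussian tails. Both functions are strictly convex and at least $e^{\chi\|\bu\|}$, so each has a unique minimiser. Let $\bu_0$ be the minimiser of $\Phi_0$. Put $W=(\min\Phi_\gamma)^{-\gamma}\in(0,1]$, let $W'$ be an independent copy of $W$, and define
\begin{equation}\label{eq:Pi}
\Pi(\gamma)=\E\left[\frac{W}{\E\big[\max\{W,W'\}\,\big|\,W\big]}\right].
\end{equation}

\begin{theorem}\label{thm:main}
Let $(h_n)$ be a bounded sequence of positive bandwidths such that
\[
\gamma_n=\frac{4I_0^2\,n^2h_n^2}{d\log n}\longrightarrow\gamma\in[0,\infty].
\]
Let $E_n$ be the event that $H^\star_{h_n}$ and $H^m$ induce the same partition of $\X$, and let $D_n=D(H^\star_{h_n},H^m)$.
\begin{enumerate}
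\item[(i)] If $\gamma=0$, then $\PP(E_n)\to1$. In fact, w.h.p.\ every MDH with a bandwidth in $(0,h_n]$ induces the partition of $H^m$. Moreover,
\[
\frac{d\log n}{2I_0\,nh_n^2}\,D_n\longrightarrow\|\bu_0\|\quad\text{in distribution},
\]
and the limit is almost surely positive when $d\geq2$.
\item[(ii)] If $0<\gamma<\infty$, then $\PP(E_n)\to\Pi(\gamma)$, and $0<\Pi(\gamma)<1$.
\item[(iii)] If $\gamma=\infty$, then $\PP(E_n)\to0$.
\end{enumerate}
In all cases there is $c>0$ such that w.h.p.\ either $E_n$ occurs or $D_n\geq c\sqrt{\log n}/n$.
\end{theorem}

The vector $\bu_0$ plays the same role as the first order correction in the exponential penalty method for a fixed linear programme \citep{Cominetti1994}. Expressions of the form~\eqref{eq:Pi} are familiar as the probability that two coupled exponential races have the same winner \citep{Moulton2018}.

Let $h'_n$ be the supremum of those $h'\geq0$ for which every MDH with a bandwidth in $(0,h')$ induces the partition of $H^m$. This is the best constant in Lemma~4 of \citet{Pavlidis2016}.

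\begin{corollary}\label{cor:main}
For a bounded sequence $(h_n)$ the following are equivalent:
\[
\PP(E_n)\to1;\qquad nD_n\to0\ \text{in probability};\qquad h_n=o\big(\sqrt{\log n}/n\big).
\]
Furthermore, $nh'_n/\sqrt{\log n}$ is bounded away from zero and infinity in probability.
\end{corollary}

\begin{proof}
If $\gamma_n\to0$, part (i) gives $\PP(E_n)\to1$ and $nD_n=O_P(\gamma_n)$. Otherwise $\gamma_n$ has a limit in $(0,\infty]$ along a subsequence. Along it $\PP(E_n)$ has a limit below one, and by the last assertion of the theorem $nD_n$ does not tend to zero in probability. Finally, part (i) shows that $h'_n\geq h_n$ w.h.p.\ whenever $\gamma_n\to0$, and part (iii) shows that $h'_n\leq h_n$ w.h.p.\ whenever $\gamma_n\to\infty$. As these limits may be approached arbitrarily slowly, the claim follows.
\end{proof}

\subsection{The Penalised Formulation}

In practice \citet{Pavlidis2016} replace the constraint of Section~\ref{ssec:cl} by a nonnegative penalty which vanishes on $F_n$. They call the resulting method MDP$^2$. Their Proposition~2 states that the offset $b$ of any minimiser lies within $\eta$ of the feasible interval, where $\eta$ is a parameter of the penalty. If $\eta\leq n^{-1/2}$, then w.h.p.\ every global minimiser $H$ of the penalised objective therefore satisfies
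\[
H\in F\cup\partial_n\qquad\text{and}\qquad S(H)\leq\min_{F_n}S.
\]
These are the only properties of the MDH that our proofs use. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} also hold for MDP$^2$.

\section{Conclusions}\label{sec:concl}

We have located the bandwidth at which minimum density clustering becomes maximum margin clustering, and described the transition. The critical order $\sqrt{\log n}/n$ exceeds the typical gap between projected observations, and is smaller than the maximum margin. It is far below the order $n^{-1/5}$ used in the experiments of \citet{Pavlidis2016}. For bandwidths of that order the two methods produce different partitions with probability tending to one.

Our results concern global optimisers in a fixed dimension, for densities whose best feasible hyperplane is unique and has positive density integral. We have not treated a growing dimension, the case $I_0=0$, or the semi-supervised problem.

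\appendix

\section{The Widest Empty Slabs}\label{app:poisson}

This appendix shows that the peaks of largest margin form an asymptotically Poisson process. The bandwidth plays no part in it. We write $L=\log n$ and take $n$ large. Positive constants $c,C$ may change from line to line and may depend on quantities held fixed, but not on $n$.

Since $I_0>0$, there are a ball $B\subset\R^{d-1}$ and $z_0>0$ such that $p\geq c$ on $B\times[-z_0,z_0]$. (When $d=1$, $B$ is a point of unit mass.) Fix $r_0\in(0,1/2)$ so small that $|\theta\cdot\ty|\leq z_0/2$ for $\by\in B$ and $\|\theta\|\leq2r_0$. For such $\theta$ we have $\rho\leq2$, the metric $D$ is equivalent to the Euclidean one, and the joint density $f_\theta$ of $(\by,r_\theta(\bx))$ satisfies
\begin{equation}\label{eq:dens}
f_\theta(\by,r)\leq2Ae^{-\|\by\|^2/A}\ \text{ everywhere},\qquad f_\theta(\by,r)\geq c\ \text{ on }B\times[-z_0/4,z_0/4].
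\end{equation}

Let $\slab(H,m)$ be the set of points within distance $m$ of $H$, and let $\mu(H,m)$ be its probability. By continuity of $I$, we have $\partial\mu/\partial m=2I(H)+o(1)$ as $m\to0$, uniformly on compact sets. Put $\Theta=\{\theta:\|\theta\|\leq r_0,\ H_\theta\in F\}$, and choose $m_n$ so that
\[
Q_n(\dd\theta)=n^de^{-n\mu(\theta,m_n)}\,\dd\theta
\]
is a probability measure on $\Theta$. Every neighbourhood of $0$ meets $\Theta$ in a set of positive measure. Hence, with $\lambda L/n$ in place of $m_n$, the total mass would be $n^{d-2\lambda I_0+o(1)}$. By continuity and monotonicity in $m$, such an $m_n$ exists and
\[
m_n\sim\frac{dL}{2I_0n}.
\]
Consequently, uniformly for $m=m_n+O(1/n)$ and $H\in F\cup\partial_n$,
\begin{equation}\label{eq:empty}
e^{-n\mu(H,m)}=n^{-dI(H)/I_0+o(1)}\leq n^{-d+o(1)}.
\end{equation}
In particular $Q_n$ has density at most $n^{o(1)}$, and converges weakly to the point mass at $0$. We define the {\em height} of a hyperplane with margin $m$ to be
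\[
t=2I_0n(m-m_n).
\]

Let $R=C\sqrt L$, with $C$ so large that $\PP(1+\|\bx_1\|>R)\leq n^{-2}$. In every sample considered below, all points satisfy $1+\|\bx\|\leq R$ w.h.p., and we work on this event. Let $\mathcal G$ be a maximal $(nR)^{-1}$-separated subset of $F\cup\partial_n$, which we call the grid. It has $n^{d+o(1)}$ elements, of which $O((nR\delta)^d)$ lie in any ball of radius $\delta\geq1/n$. Replacing a hyperplane of $F\cup\partial_n$ by its nearest grid point changes its distance to each observation by at most $1/n$.

The first lemma shows that the constraints are not active at hyperplanes of large margin.

\begin{lemma}\label{lem:local}
Fix $T>0$ and $0<r\leq r_0/2$. W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Every $\theta$ with $\|\theta\|\leq r_0$ has margin at most $CL/n$, and every cell containing such a $\theta$ has diameter at most $CL/n$.
\item[(b)] Every $H\in F\cup\partial_n$ of height $t\geq-T$ equals $H_\theta$ for some $\|\theta\|\leq r$. All hyperplanes within $n^{-1/3}$ of $H$ belong to $F\cap F_n$, and the cell of $\theta$ has a peak in $\Theta$ of height at least $t-CL^2/n$.
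\end{enumerate}
\end{lemma}

\begin{proof}
For $\|\theta\|,\|\theta'\|\leq2r_0$, the region strictly between $H_\theta$ and $H_{\theta'}$ has probability at least $c\int_B|(\theta-\theta')\cdot\ty|\,\dd\by\geq c\|\theta-\theta'\|$. These regions form a class of finite VC dimension. By the $\epsilon$-net theorem \citep{Haussler1987,Blumer1989}, w.h.p.\ every member of such a class with probability at least $CL/n$ contains an observation. Since cells are convex, this bounds their diameter. Taking $H_{\theta'}$ parallel to $H_\theta$ bounds the margin.

For (b) we apply Equation~\eqref{eq:empty} and a union bound to the grid points of margin at least $m_n-C/n$. Outside a fixed neighbourhood of $H_0$, each grid point has such a margin with probability at most $n^{-d-c}$, so w.h.p.\ none has. By Assumption~\ref{as:F}(b), at most $n^{d-1/3+o(1)}$ grid points lie within $3n^{-1/3}$ of $\partial F$, so w.h.p.\ none of these has such a margin either. Thus $H=H_\theta$ with $\|\theta\|\leq r$, and $D(H,\partial F)>2n^{-1/3}$. The ball of radius $n^{-1/3}$ about $H$ therefore lies in $F\setminus\partial_n$. By (a) and Lemma~\ref{lem:peak}, the cell of $\theta$ has a peak $\theta'\in\Theta$, and $V(\theta')\geq V(\theta)$. Since $\rho(\theta)/\rho(\theta')\geq1-CL/n$, the bound on its height follows.
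\end{proof}

We describe a peak by $q=(\theta,t,\zeta)$, where $\zeta_j=\varepsilon_j\ty_j$ and the support points are listed in sample order. We write $m=m_n+t/(2I_0n)$ for its margin. The support points are then $(\by_j,\theta\cdot\ty_j+\varepsilon_j\rho(\theta)m)$. Let $\PP_q$ be the law of a sample consisting of these points and $n-d-1$ independent {\em free} points, drawn from $p$ conditioned to avoid $\slab(\theta,m)$. The next lemma gives the intensity of the peaks. Put $\kappa=(2I_0)^d\bar J/(d+1)!$.

\begin{lemma}\label{lem:palm}
There is a measure $\Lambda_n$ such that, for all measurable $g\geq0$,
\begin{equation}\label{eq:palm}
\E\sum_{\text{peaks in }\Theta}g(q,\X)=\int\E_q\,g(q,\X)\,\Lambda_n(\dd q).
\end{equation}
On $\{|t|\leq T\}$, the difference between $\Lambda_n$ and $Q_n(\dd\theta)\otimes\kappa e^{-t}\dd t\otimes\mathrm{Law}(\zeta)$ tends to zero in total variation, where $\mathrm{Law}(\zeta)$ is defined in Section~\ref{sec:main}. On the same set, for each choice of signs,
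\begin{equation}\label{eq:dom}
\Lambda_n(\dd q)\leq C\,Q_n(\dd\theta)\,\dd t\prod_{j=0}^de^{-\|\by_j\|^2/2A}\,\dd\by_j.
\end{equation}
Finally, $\lim_{T\to\infty}\limsup_n\PP(\text{some peak in $\Theta$ has height above }T)=0$.
\end{lemma}

\begin{proof}
Choose the $d+1$ support points and their signs, and substitute $z_j=\theta\cdot\ty_j+\varepsilon_jV$. The Jacobian matrix of $(\theta,V)\mapsto(z_j)$ has rows $\varepsilon_j(\zeta_j,1)$, so its absolute determinant is $d!$ times the volume of the convex hull of $\zeta$. Then substitute $V=\rho(\theta)m$, and require the other observations to avoid the slab. This proves Equation~\eqref{eq:palm}, with $\Lambda_n$ having density
\[
\binom{n}{d+1}\frac{\rho(\theta)}{2I_0n}\,\big(1-\mu(\theta,m)\big)^{n-d-1}J(\zeta)\prod_{j=0}^dp\big(\by_j,\theta\cdot\ty_j+\varepsilon_j\rho(\theta)m\big)
\]
in the variables $(\theta,t,\by_0,\dots,\by_d)$, for each choice of signs. Uniformly for $m\leq CL/n$,
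\[
\big(1-\mu(\theta,m)\big)^{n-d-1}=(1+o(1))\,e^{-n\mu(\theta,m_n)}\exp\big\{-t\big(I(H_\theta)/I_0+o(1)\big)\big\}.
\]
Since $J(\zeta)\leq\prod_j(1+\|\zeta_j\|)$, Equation~\eqref{eq:dom} follows. As $n\to\infty$ and $\theta\to0$, the density of $\Lambda_n$ relative to $Q_n(\dd\theta)\,\dd t\prod_j\dd\by_j$ tends to
\[
\frac{e^{-t}J(\zeta)}{2I_0\,(d+1)!}\prod_{j=0}^dp(\by_j,0),
\]
which is the density of $\kappa e^{-t}\dd t\otimes\mathrm{Law}(\zeta)$. Because $Q_n$ concentrates at $0$, dominated convergence gives the total variation statement. The same formulae bound the mass of $\{t>T,\ m\leq CL/n\}$ by $Ce^{-T/2}$, with $C$ independent of $T$. Lemma~\ref{lem:local}(a) excludes larger margins.
\end{proof}

Put $\ell=L^6/n$. A {\em local mark} of a peak $\theta$ is a measurable function of $\theta$ and $\X\cap\slab(\theta,\ell)$. The function may depend on $n$, but takes values in a fixed Polish space. The next lemma shows that convergence of the intensity is enough for a Poisson limit.

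\begin{lemma}\label{lem:poisson}
Consider a local mark and a probability measure $\mathcal M$. Suppose that, for every $T$, the measure $\int_{|t|\leq T}\PP_q\big((t,\mathrm{mark})\in\cdot\,\big)\Lambda_n(\dd q)$ converges weakly to $\kappa e^{-t}\dd t\otimes\mathcal M$ restricted to $|t|\leq T$. Then for each fixed $j$, the heights and marks of the $j$ highest peaks in $\Theta$ converge jointly in distribution to the $j$ highest points of a Poisson process with intensity $\kappa e^{-t}\dd t\otimes\mathcal M$.
\end{lemma}

\begin{proof}
Fix $T$. In this proof we count only peaks in $\Theta$ with $|t|\leq T$. The nearest grid point to such a peak has margin at least $m'=m_n-T/(2I_0n)-1/n$. Draw $q$ from the normalised restriction of $\Lambda_n$ to $|t|\leq T$, and call a sample from $\PP_q$ {\em planted}. We shall couple it with an ordinary sample so that w.h.p.\ they have the same marked peaks, apart from $\theta$ itself.

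\medskip\noindent{\em Step 1: Intersections of slabs.}
For $\ba\neq0$ and $s>0$,
\begin{equation}\label{eq:small}
\int\mathbf 1\{|\ba\cdot\ty|\leq s\}\,e^{-\|\by\|^2/2A}\,\dd\by\leq\frac{Cs}{\|\ba\|}.
\end{equation}
To see this, assume $s\leq\|\ba\|/4$ and regard $\ba\cdot\ty$ as a normal variable. Either its standard deviation is at least $c\|\ba\|$, or its mean has modulus at least $\|\ba\|/2$. In both cases its density on $[-s,s]$ is at most $C/\|\ba\|$.

Let $\|\theta'\|\leq2r_0$ and $\delta=\|\theta'-\theta\|$. A point in $\slab(\theta,s)\cap\slab(\theta',2s)$ has $|(\theta'-\theta)\cdot\ty|\leq6s$. Equations~\eqref{eq:dens} and~\eqref{eq:small} therefore give
\begin{equation}\label{eq:overlap}
\PP\big(\bx_1\in\slab(\theta,s)\cap\slab(\theta',2s)\big)\leq Cs^2/\delta.
\end{equation}
If $\delta=O(m_n)$, the sections of $\slab(\theta,m)$ and $\slab(\theta',m')$ above $\by\in B$ are intervals whose lengths differ by $O(1/n)$, and whose centres are $|(\theta'-\theta)\cdot\ty|$ apart. The part of the second interval outside the first has length at least $\min\{|(\theta'-\theta)\cdot\ty|,m_n\}-C/n$. Integrating over $B$ gives
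\begin{equation}\label{eq:diff}
\PP\big(\bx_1\in\slab(\theta',m')\setminus\slab(\theta,m)\big)\geq c\min\{\delta,m_n\}-C/n.
\end{equation}

\medskip\noindent{\em Step 2: Peaks within $n^{-1/2}$ of $\theta$.}
For an ordinary sample independent of $q$, the expected number of these is at most $n^{-d/2+o(1)}$, by Equation~\eqref{eq:dom} and the bound on the density of $Q_n$.

Suppose that the planted sample has a second peak in this ball. By Lemma~\ref{lem:peak} it lies in another cell, so some observation changes sides. By Equation~\eqref{eq:move} its distance from $\theta$ is then at least $m/R\geq c\sqrt L/n$. Its nearest grid point $\theta'$ has margin at least $m'$, and $c\sqrt L/n\leq\delta\leq2n^{-1/2}$. The probability that a given $\theta'$ has this margin is at most $e^{-(n-d-1)P}$, where $P$ is the left side of Equation~\eqref{eq:diff}.

Fix a large constant $K_0$. There are $L^{O(1)}$ grid points with $c\sqrt L/n\leq\delta\leq K_0m_n$, and by Equation~\eqref{eq:diff} each has probability at most $e^{-c\sqrt L}$. There are at most $n^{d/2+o(1)}$ grid points with $K_0m_n<\delta\leq2n^{-1/2}$. By Equations~\eqref{eq:empty} and~\eqref{eq:overlap}, each has probability at most $n^{-d+C/K_0+o(1)}$, with $C$ independent of $K_0$. For large $K_0$ both sums tend to zero.

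\medskip\noindent{\em Step 3: The remaining peaks.}
Given $q$, generate the parts of the two samples that lie in $\slab(\theta,\ell)$ independently of each other. Complete both samples to size $n$ with initial segments of a single independent i.i.d.\ sequence, drawn from $p$ conditioned to avoid $\slab(\theta,\ell)$. Both samples have the correct laws, and the ordinary sample is independent of $q$ and the planted mark taken together.

Let $\X^\circ$ consist of the first $n-\lceil L^7\rceil$ terms of the common sequence. Since $n\mu(\theta,\ell)=O(L^6)$, w.h.p.\ each sample consists of $\X^\circ$ and $\lceil L^7\rceil$ extra points. Given $\theta$, the extra points are independent of $\X^\circ$.

Call a grid point $\theta'$ a {\em candidate} if $\|\theta'\|\leq2r_0$, $\delta\geq n^{-1/2}/2$, and its margin with respect to $\X^\circ$ is at least $m'$. For these values of $\delta$, Equation~\eqref{eq:overlap} shows that $\slab(\theta',m')\cap\slab(\theta,\ell)$ has probability $o(1/n)$. By Equation~\eqref{eq:empty}, a given grid point is therefore a candidate with conditional probability at most $n^{-d+o(1)}$.

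Each extra point falls in $\slab(\theta',2\ell)$ with probability at most $C\ell n^{1/2}$. For terms of the common sequence this follows from Equation~\eqref{eq:dens}. For points drawn inside $\slab(\theta,\ell)$ it follows from Equation~\eqref{eq:overlap}, since we condition on a set of probability at least $c\ell$. For the support points it follows from Equations~\eqref{eq:dom} and~\eqref{eq:small}, on integrating over the $\by_j$. Hence the probability that some extra point lies within $2\ell$ of some candidate is at most
\[
n^{d+o(1)}\cdot n^{-d+o(1)}\cdot CL^7\cdot\ell n^{1/2}+o(1)\longrightarrow0.
\]
If either sample has a peak farther than $n^{-1/2}$ from $\theta$, then the nearest grid point is a candidate. So w.h.p.\ the two samples coincide within distance $\ell$ of every such peak, and it is a peak of both, with the same height and mark.

\medskip\noindent{\em Step 4: The Poisson limit.}
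Take finitely many disjoint continuity sets of the limiting intensity, contained in $\{|t|\leq T\}$. Let $\mathbf N=(N_i)$ count the marked peaks in them, and let $\be_i$ be the $i$th unit vector. Equation~\eqref{eq:palm} and the coupling give, for every vector $\mathbf j$ of nonnegative integers with $j_i\geq1$,
\[
j_i\,\PP(\mathbf N=\mathbf j)=\E[N_i]\,\PP(\mathbf N=\mathbf j-\be_i)+o(1).
\]
The means converge, so $\mathbf N$ is tight, and this recursion forces every limit law to be that of independent Poisson variables with the limiting means. Convergence of such counts implies weak convergence of the point process \citep[Theorem~11.1.VII]{Daley2008}. Now let $T\to\infty$, and use the last assertion of Lemma~\ref{lem:palm}.
\end{proof}

From now on $\theta_1,\theta_2,\dots$ are the peaks in $\Theta$, with heights $t_1\geq t_2\geq\cdots$. In the limit the heights are distinct, and the marks are i.i.d.\ and independent of the heights.

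\begin{lemma}\label{lem:top}
W.h.p.\ $H^m=H_{\theta_1}$. Moreover, $\PP\big(2I_0n(\margin H^m-m_n)\leq t\big)\to\exp(-\kappa e^{-t})$ for all $t\in\R$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:palm}, we may apply Lemma~\ref{lem:poisson} with the mark $\chi$. Thus $t_1$ has the stated limit law, while $t_1-t_2$ and the mark of $\theta_1$ have almost surely positive limits. By Lemma~\ref{lem:local}, w.h.p.\ $\theta_1$ is feasible, so $H^m$ has height at least $t_1$, and lies in the cell of a peak of height at least $t_1-o(1)$. W.h.p.\ this peak is $\theta_1$, and Lemma~\ref{lem:peak} then gives $H^m=H_{\theta_1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $h=h_n$, and put
\[
w=\frac{h^2}{m_n+h},\qquad k=nw,\qquad\varphi_m=e^{-m^2/2h^2}.
\]
The observations that matter to $S$ near a peak lie within about $w$ of its empty slab, and their number is of order $1+k$. The following lemma makes this precise. Let $S^\theta$ denote the sum $S$ restricted to the observations in $\slab(\theta,\ell)$.

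\begin{lemma}\label{lem:env}
Fix $K\geq0$. Let $h\leq L^4/n$, $\theta\in\Theta$ and $m=m_n+O(1/n)$. If $|r_\theta(\bx)|=m+s$ with $s\geq0$, then for large $n$,
\begin{equation}\label{eq:env}
\sup_{\|\ba\|\leq Kw}\exp\big\{-r_{\theta+\ba}(\bx)^2/2h^2\big\}\leq2\varphi_m\exp\big\{-s/4w+4K\|\ty\|\big\}.
\end{equation}
Under $\PP_q$, the sum of these suprema over the free points with $s>s_0\geq0$ has mean at most $Ck\varphi_me^{-s_0/4w}$. Also, $0\leq S(\theta+\ba)-S^\theta(\theta+\ba)=o(\varphi_m)$ uniformly for $\|\ba\|\leq Kw$.
\end{lemma}

\begin{proof}
Let $r=|r_{\theta+\ba}(\bx)|$. By Equation~\eqref{eq:move},
\[
r\geq(1-\|\ba\|)(m+s)-\|\ba\|\|\ty\|\geq m+s/2-2Kw\|\ty\|.
\]
The inequality $(r-m-h)^2\geq0$ gives
\[
\frac{r^2}{2h^2}\geq\frac{m^2}{2h^2}+\frac{m+h}{h^2}(r-m)-\frac12.
\]
Since $(m+h)/h^2$ lies between $1/(2w)$ and $2/w$, Equation~\eqref{eq:env} follows. Integrating it against Equation~\eqref{eq:dens} gives the bound on the mean. The observations outside $\slab(\theta,\ell)$ contribute at most $2n\varphi_m\exp\{-(\ell-m)/4w+4KR\}$, and this is $o(\varphi_m)$ because $\ell/w\geq L^2$.
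\end{proof}

We can now prove the theorem. If $RD_n<\margin H^m$, no observation changes sides between the two hyperplanes. By Lemma~\ref{lem:top} this proves the last assertion of the theorem. The rest of the proof has three cases. When $\gamma=\infty$ we split the sequence according to whether $h\leq L^4/n$.

\subsection{Bandwidths at or below the Threshold}

Suppose $\gamma<\infty$. Then $h/m_n\to0$, $w\sim2I_0nh^2/(dL)$ and $2I_0k\sim\gamma_n$. We mark each peak with $\chi$ and with the function
\[
\Psi(\bu)=S^\theta(\theta+w\bu)/\varphi_m,
\]
regarded as an element of $C(\R^d)$ with the topology of locally uniform convergence.

Consider $\PP_q$ with $\zeta$ fixed, $t$ bounded and $\theta\to0$. We have $mw/h^2\to1$, $w/h\to0$ and $wm^2/h^2\to0$. Equation~\eqref{eq:move} therefore shows that a point with $|r_\theta(\bx)|=m+s$ satisfies
\[
\frac{r_{\theta+w\bu}(\bx)^2-m^2}{2h^2}=\frac sw-\bu\cdot\xi+o(1),
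\]
uniformly for bounded $s/w$, $\bu$ and $\xi$. So the contribution of the support points to $\Psi$ tends to $\Phi_0$. If $\gamma=0$, the contribution of the free points tends to zero by Lemma~\ref{lem:env}.

If $\gamma>0$, assign to each free point the pair $(\Gamma,\xi)$ with $\Gamma=2I_0ns$, so that $s/w\sim\Gamma/\gamma$. For each sign, the intensity of $(\Gamma,\by)$ tends to $p(\by,0)/(2I_0)$, and it is dominated by Equation~\eqref{eq:dens}. On bounded ranges of $\Gamma$ these pairs thus converge to the Poisson process $(\Gamma_i,\xi_i)$ of Section~\ref{sec:main}. Lemma~\ref{lem:env} makes the contribution of large $\Gamma$ uniformly small. In both cases $\Psi$ converges in distribution to $\Phi_\gamma$, given $\zeta$. By Lemma~\ref{lem:palm}, we may apply Lemma~\ref{lem:poisson} with $\mathcal M$ the law of $(\chi,\Phi_\gamma)$.

In particular $N_h(H_{\theta_i})=O_P(1)$ for each fixed $i$. By Lemma~\ref{lem:loss} the MDH has height at least $t_1-O_P(\gamma_n)$. By Lemma~\ref{lem:local} it is w.h.p.\ a point $\theta^\star$ in the cell of a peak $\theta_{i^\star}$, with
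\begin{equation}\label{eq:index}
t_{i^\star}\geq t_1-O_P(\gamma_n)-o(1).
\end{equation}
Hence $i^\star=O_P(1)$, and w.h.p.\ $E_n$ occurs exactly when $i^\star=1$. Since $S(\theta^\star)\leq S(\theta_{i^\star})$, Lemmas~\ref{lem:loss} and~\ref{lem:peak} give $\|\theta^\star-\theta_{i^\star}\|=O_P(w)$. On the other hand, for fixed $i$ and $K$, the ball of radius $Kw$ about $\theta_i$ is w.h.p.\ feasible by Lemma~\ref{lem:local}.

\medskip\noindent{\em Part (i).}
If $\gamma=0$, Equation~\eqref{eq:index} gives $i^\star=1$ w.h.p. The loss of margin allowed by Lemma~\ref{lem:loss} is nondecreasing in the bandwidth, so this conclusion holds simultaneously for all MDHs with bandwidths in $(0,h_n]$. The vector $(\theta^\star-\theta_1)/w$ is tight. On any fixed ball that contains it, it minimises a function that converges in distribution to $\Phi_0$. As $\Phi_0$ has a unique minimiser, this vector converges in distribution to $\bu_0$. Since $\theta_1\to0$ in probability, $D_n/w$ converges in distribution to $\|\bu_0\|$. Finally, $\bu_0=0$ only if $\sum_j\zeta_j=0$, which has probability zero when $d\geq2$.

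\medskip\noindent{\em Part (ii).}
If $\gamma>0$, then $\varphi_m/\varphi_{m_n}=e^{-t/\gamma+o(1)}$ for bounded $t$. The functions $S(\theta_i+w\bu)/\varphi_{m_n}$ therefore converge, jointly with the heights, to $e^{-t_i/\gamma}\Phi^{(i)}_\gamma(\bu)$. Here the $t_i$ now denote the points of the limiting Poisson process, and the $\Phi^{(i)}_\gamma$ are independent copies of $\Phi_\gamma$. With the tightness established above, $i^\star$ converges in distribution to the almost surely unique index that maximises $t_i+\log W_i$, where $W_i=(\min\Phi^{(i)}_\gamma)^{-\gamma}$.

Given a point $(t,W)$, the points $(t',W')$ that have $t'>t$ or $t'+\log W'>t+\log W$ are Poisson in number, with mean $\kappa e^{-t}\lambda(W)$, where $\lambda(W)=\E[\max\{1,W'/W\}\mid W]$. By the Mecke formula, the probability that one point maximises both quantities is
\[
\E\int_\R\kappa e^{-t}\exp\big\{-\kappa e^{-t}\lambda(W)\big\}\,\dd t=\E\big[1/\lambda(W)\big]=\Pi(\gamma).
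\]
This is positive, and it equals one only if $W$ is almost surely constant. Any $d+1$ points with $\Gamma_i\leq\gamma$, whose vectors $\xi_i$ contain the origin in their convex hull, add at least $e^{-1}$ to $\Phi_\gamma$ everywhere. Any number of disjoint groups of this kind occurs with positive probability. Thus $\min\Phi_\gamma$ is finite but has unbounded support, and $\Pi(\gamma)<1$.

\subsection{Bandwidths Moderately above the Threshold}

Suppose $\gamma=\infty$ and $h\leq L^4/n$. Then $k\geq\min\{nh^2/2m_n,\,nh/2\}\to\infty$. Write $\varphi=\varphi_{m_n}$. For bounded heights, $|m^2-m_n^2|/h^2=O(1/k)$, and so $\varphi_m\sim\varphi$. For a peak $\theta$ define
\[
Z=\min_{\|\ba\|\leq Kw}S^\theta(\theta+\ba),
\]
where $K$ is a constant chosen in Step~1. We show that $Z$ bounds $S$ from below on the cell, and that its rank among the highest peaks is asymptotically independent of their heights. Throughout, $|t|\leq T$ for a fixed $T$.

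\medskip\noindent{\em Step 1: For large $K$, w.h.p.\ under $\PP_q$, $S\geq Z$ on the closed cell of $\theta$.}
The constants $c_1,C_1$ in this step do not depend on $K$ or $T$, and the estimates are uniform in $q$. Each term of $S^\theta(\theta)$ is at most $\varphi_m$. Lemma~\ref{lem:env} with $K=0$ and Chebyshev's inequality show that w.h.p.
\[
Z\leq S^\theta(\theta)\leq C_1k\varphi_m.
\]
There is also $c_1>0$ such that w.h.p., for every unit vector $\be$, at least $c_1k$ free points satisfy
\[
\by\in B,\qquad|r_\theta(\bx)|\leq m+w,\qquad\be\cdot\xi\geq c_1.
\]
Indeed, for small $c_1$ the measure of $\{\by\in B:|\be\cdot\ty|\geq2c_1\}$ is bounded below uniformly in $\be$, by compactness. By Equation~\eqref{eq:dens}, the corresponding count with $2c_1$ in place of $c_1$ is binomial with mean at least $ck$. It remains to apply the law of large numbers on a sufficiently fine finite net of directions.

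Let $\theta+\ba$ lie in the closed cell. If $\|\ba\|\leq Kw$, then $S(\theta+\ba)\geq Z$ by definition. Otherwise apply Equation~\eqref{eq:move} to the above points, with $\be=\ba/\|\ba\|$. Its left side is nonnegative, so $\|\ba\|\leq2(m+w)/c_1=o(1)$, and then
\[
0\leq|r_{\theta+\ba}(\bx)|\leq(m+w)(1+\|\ba\|)-c_1\|\ba\|/2\leq m-K'w,\qquad K'=c_1K/4-1.
\]
Take $K'\geq4$. Then $w\leq m/4$. This forces $h<m_n$, since $h\geq m_n$ would give $w\geq m_n/2$. Hence $mw/h^2=m/(m_n+h)\geq1/3$, and each of these points contributes at least $\varphi_m\exp\{K'mw/2h^2\}\geq\varphi_me^{K'/6}$ to $S(\theta+\ba)$. Choosing $K$ so that $c_1e^{K'/6}>C_1$ proves the claim. By Equation~\eqref{eq:palm} and the tightness of $t_1$, it also holds w.h.p.\ for the peak $\theta_1$ of the ordinary sample.

\medskip\noindent{\em Step 2: The height changes $Z$ by $O_P(\varphi)$.}
Given $\theta$, take a Poisson process with intensity $np$ on $\slab(\theta,\ell)$. Let $Z_0$ be defined like $Z$, but from the points of this process outside $\slab(\theta,m_n)$. Its law does not involve $t$ or $\zeta$.

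Under $\PP_q$, the number of free points in $\slab(\theta,\ell)$ is binomial, with success probability $O(\ell)$ and mean $n\mu(\theta,\ell)-n\mu(\theta,m)+o(1)$. The total variation distance between a binomial law and the Poisson law of the same mean is at most the success probability \citep{Barbour1992}. We may therefore couple these free points so that w.h.p.\ they equal the Poisson points outside $\slab(\theta,m)$.

The configurations defining $Z$ and $Z_0$ then differ only in the support points and in the Poisson points between two parallel slabs whose widths differ by $O(1/n)$. By Equations~\eqref{eq:dens} and~\eqref{eq:dom}, the sum of $e^{4K\|\ty\|}$ over these points has bounded mean when $q$ is drawn from the normalised $\Lambda_n$. Equation~\eqref{eq:env}, with $\min\{m,m_n\}$ in place of $m$, gives $Z-Z_0=O_P(\varphi)$.

\medskip\noindent{\em Step 3: The law of $Z_0$ is spread over a much larger scale.}
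Let $N$ be the number of Poisson points with $\by\in B$ and $m_n<|r_\theta(\bx)|\leq m_n+w$. Its mean is at least $ck$, so each of its values has probability at most $C/\sqrt k$. For $\|\ba\|\leq Kw$, each such point has $|r_{\theta+\ba}(\bx)|\leq m_n+Cw$. Since $wm_n\leq h^2$ and $w\leq h$, it contributes at least $c\varphi$ to the sum for every such $\ba$.

Realise these points as the first $N$ terms of an i.i.d.\ sequence, and condition on that sequence and on all the other points. Then $Z_0$ is an increasing function of $N$, with increments at least $c\varphi$. Consequently, for every $\lambda\geq0$,
\begin{equation}\label{eq:anti}
\sup_x\PP\big(x\leq Z_0\leq x+\lambda\varphi\,\big|\,\theta\big)\leq C(1+\lambda)/\sqrt k.
\end{equation}

\medskip\noindent{\em Step 4: Conclusion.}
Let $G_n$ be the distribution function of $Z_0$ when $\theta$ has law $Q_n$. By Equation~\eqref{eq:anti} its jumps tend to zero uniformly, so $G_n(Z_0)$ is asymptotically uniform on $[0,1]$. By Step~2 and Equation~\eqref{eq:anti}, $G_n(Z)-G_n(Z_0)\to0$ in probability. Lemma~\ref{lem:palm} shows that, up to a vanishing error in total variation, $\theta$ has law $Q_n$ and is independent of $t$. Lemma~\ref{lem:poisson} therefore applies to the local mark $G_n(Z)$, with $\mathcal M$ uniform on $[0,1]$.

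Write $Z_i$ for the value of $Z$ at $\theta_i$, and fix $j\geq2$. With probability $1-1/j+o(1)$, some $i\leq j$ has $G_n(Z_i)<G_n(Z_1)-k^{-1/4}$. By Equation~\eqref{eq:anti} this implies $Z_i+\varphi<Z_1$. By Lemmas~\ref{lem:local} and~\ref{lem:env}, w.h.p.\ some feasible hyperplane has $S\leq Z_i+\varphi$. By Step~1, w.h.p.\ every hyperplane inducing the partition of $H^m$ has $S\geq Z_1$. Hence $\limsup_n\PP(E_n)\leq1/j$ for every $j$.

\subsection{Bandwidths Far above the Threshold}

Suppose finally that $L^4/n<h\leq\bar h$, where $\bar h=\sup_nh_n$. We show that w.h.p.\ $S$ has no stationary point near the MMH. Put
\[
\psi(x)=xe^{-x^2/2},\qquad g(\theta)=\sum_{i=1}^n\psi\big(r_\theta(\bx_i)/h\big)=h\rho(\theta)\,\frac{\partial S}{\partial\beta_0}(\theta).
\]
By Lemmas~\ref{lem:local} and~\ref{lem:top}, w.h.p.\ the event $E_n$ implies that the MDH is an unconstrained local minimiser of $S$ within $CL/n$ of $\theta_1$. It is then a zero of $g$. By Equation~\eqref{eq:palm}, it suffices to show that w.h.p.\ a planted sample with $|t|\leq T$ has no zero of $g$ within $CL/n$ of $\theta$.

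For $\|\ba\|\leq CL/n$, each $r_{\theta+\ba}(\bx_i)$ differs from $r_\theta(\bx_i)$ by at most $CLR/n=o(h)$. Also $|\psi'(x')|\leq Ce^{-x^2/8}$ whenever $|x'-x|\leq1$. Therefore
\begin{equation}\label{eq:osc}
\sup_{\|\ba\|\leq CL/n}|g(\theta+\ba)-g(\theta)|\leq\frac{CLR}{nh}\sum_{i=1}^ne^{-r_\theta(\bx_i)^2/8h^2}=O_P(L^{3/2}),
\end{equation}
because the sum has mean $O(nh)$ by Equation~\eqref{eq:dens}.

To bound $|g(\theta)|$ from below we use the Kolmogorov--Rogozin inequality \citep{Rogozin1961}. It states that if $N$ i.i.d.\ variables each fall in any given interval of length $\lambda$ with probability at most $1-\tau$, then their sum falls in any such interval with probability at most $C/\sqrt{N\tau}$, for an absolute constant $C$.

Put $x_0=\min\{1/2,\,z_0/8\bar h\}$. For large $n$ we have $x_0h>m$. By Equation~\eqref{eq:dens}, a free point has $r_\theta/h\in[x_0,2x_0]$ with probability at least $ch$, and the same holds for $[-2x_0,-x_0]$. Its term in $g(\theta)$ is at least $\psi(x_0)$ in the first case, and at most $-\psi(x_0)$ in the second. We may thus take $\lambda=\psi(x_0)$ and $\tau=ch$. The support points only shift the sum, so
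\[
\PP_q\big(|g(\theta)|\leq L^{7/4}\big)\leq\frac{CL^{7/4}}{\sqrt{nh}}\leq CL^{-1/4}.
\]
Together with Equation~\eqref{eq:osc}, this excludes a zero of $g$ w.h.p. Hence $\PP(E_n)\to0$, which completes the proof of part (iii) and of the theorem. \qed

\begin{thebibliography}{99}

\bibitem[Barbe(1992)]{Barbe1992}
P.~Barbe. Limiting distribution of the maximal spacing when the density function admits a positive minimum. {\em Statistics \& Probability Letters}, 14, 1992.

\bibitem[Barbour et~al.(1992)]{Barbour1992}
A.~D. Barbour, L.~Holst, and S.~Janson. {\em Poisson Approximation}. Oxford University Press, 1992.

\bibitem[Ben-David et~al.(2009)]{BenDavid2009}
S.~Ben-David, T.~Lu, D.~P\'al, and M.~Sot\'akov\'a. Learning low-density separators. In {\em AISTATS}, 2009. arXiv:0805.2891.

\bibitem[Blumer et~al.(1989)]{Blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em Journal of the ACM}, 36:929--965, 1989.

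\bibitem[Chenavier and Hemsley(2016)]{Chenavier2016}
N.~Chenavier and R.~Hemsley. Extremes for the inradius in the Poisson line tessellation. {\em Advances in Applied Probability}, 48, 2016. arXiv:1502.00135.

\bibitem[Cominetti and San~Mart\'in(1994)]{Cominetti1994}
R.~Cominetti and J.~San~Mart\'in. Asymptotic analysis of the exponential penalty trajectory in linear programming. {\em Mathematical Programming}, 67:169--187, 1994.

\bibitem[Daley and Vere-Jones(2008)]{Daley2008}
D.~J. Daley and D.~Vere-Jones. {\em An Introduction to the Theory of Point Processes, Volume II}. Springer, second edition, 2008.

\bibitem[Deheuvels(1984)]{Deheuvels1984}
P.~Deheuvels. Strong limit theorems for maximal spacings from a general univariate distribution. {\em Annals of Probability}, 12:1181--1193, 1984.

\bibitem[Haussler and Welzl(1987)]{Haussler1987}
D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries. {\em Discrete \& Computational Geometry}, 2:127--151, 1987.

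\bibitem[Hofmeyr(2019)]{Hofmeyr2019}
D.~P. Hofmeyr. Connecting spectral clustering to maximum margins and level sets. arXiv:1812.06397.

\bibitem[Hofmeyr(2021)]{Hofmeyr2021}
D.~P. Hofmeyr. Clustering large data sets with incremental estimation of low-density separating hyperplanes. arXiv:2108.03442, 2021.

\bibitem[Hofmeyr et~al.(2019)]{HPE2019}
D.~P. Hofmeyr, N.~G. Pavlidis, and I.~A. Eckley. Minimum spectral connectivity projection pursuit. {\em Statistics and Computing}, 29, 2019. arXiv:1509.01546.

\bibitem[Janson(1987)]{Janson1987}
S.~Janson. Maximal spacings in several dimensions. {\em Annals of Probability}, 15:274--280, 1987.

\bibitem[Moulton and Jiang(2018)]{Moulton2018}
R.~Moulton and Y.~Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In {\em IEEE International Conference on Data Mining}, 2018.

\bibitem[Otto(2021)]{Otto2021}
M.~Otto. Extremal behavior of large cells in the Poisson hyperplane mosaic. arXiv:2106.14823, 2021.

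\bibitem[Pavlidis et~al.(2016)]{Pavlidis2016}
N.~G. Pavlidis, D.~P. Hofmeyr, and S.~K. Tasoulis. Minimum density hyperplanes. {\em Journal of Machine Learning Research}, 17:1--33, 2016. arXiv:1507.04201.

\bibitem[Rogozin(1961)]{Rogozin1961}
B.~A. Rogozin. An estimate for concentration functions. {\em Theory of Probability and its Applications}, 6:94--97, 1961.

\bibitem[Tong and Koller(2000)]{Tong2000}
S.~Tong and D.~Koller. Restricted Bayes optimal classifiers. In {\em AAAI}, 2000.

\bibitem[Xu et~al.(2004)]{Xu2004}
L.~Xu, J.~Neufeld, B.~Larson, and D.~Schuurmans. Maximum margin clustering. In {\em Advances in Neural Information Processing Systems 17}, 2004.

\end{thebibliography}

\end{document}
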